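\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\title[Approximate and weak phase retrieval]{Approximate and weak phase retrieval versus phaseless reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

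\begin{abstract}
In 2015, Botelho-Andrade, Casazza, Nguyen and Tremain proved that intensity measurements which determine the phases of every signal determine the signal itself. We show that the phases need only be determined with correlation greater than $1/3$, and that this threshold is sharp. The result holds for arbitrary quadratic measurements, real or complex, in finite or infinite dimensions, and it is stable with constants independent of the dimension. We then show that weak phase retrieval gives reconstruction outside a set of about half the dimension, which is again sharp. Finally, we prove that weak phase retrieval in real dimension $m\ge4$ needs $2m-1$ vectors, as many as phaseless reconstruction. This settles a problem of Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby in the negative.
\end{abstract}

\maketitle

\section{Introduction}

Many detectors record only intensities, and one then asks how much of the signal these determine. For a scalar $z\neq0$ put $\ph(z)=z/|z|$, and put $\ph(0)=0$. Two vectors $x=(x_1,\ldots,x_m)$ and $y=(y_1,\ldots,y_m)$ in $\HH_m$ have the {\bf same phases} if $\ph(x_j)=\ph(y_j)$ for all $j$. If $x,y$ are not both zero, we define their {\bf phase correlation} by
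\begin{equation}\label{kappa}
\kappa(x,y)=\frac{\left|\sum_j(|x_j|^2+|y_j|^2)\ph(x_j\overline{y_j})\right|}{\|x\|^2+\|y\|^2}.
\end{equation}
This is the modulus of the average phase difference, each coordinate being weighted by its energy. It equals $1$ exactly when $x$ and $\theta y$ have the same phases for some $|\theta|=1$.

\begin{definition}\label{def}
Given vectors $\{\phi_i\}_{i=1}^n$ in $\HH_m$, write $x\sim y$ if $|\ip{x}{\phi_i}|=|\ip{y}{\phi_i}|$ for all $i$. Given projections $\{P_i\}_{i=1}^n$, write $x\sim y$ if $\|P_ix\|=\|P_iy\|$ for all $i$. The family does
\begin{enumerate}
\item {\bf phaseless reconstruction} if $x\sim y$ implies $x=\theta y$ for some $|\theta|=1$;
\item {\bf phase retrieval} if $\kappa(x,y)=1$ whenever $x\sim y$ are not both zero;
\item {\bf weak phase retrieval} if $x\sim y$ implies that the non-zero numbers among the $x_j\overline{y_j}$ all have the same phase.
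\end{enumerate}
\end{definition}

Balan, Casazza and Edidin \cite{BCE} began the study of phaseless reconstruction by frames, and showed that in $\RR_m$ the least number of vectors which can do it is $2m-1$. Botelho-Andrade, Casazza, Nguyen and Tremain \cite{BCNT} proved that (1) and (2) are equivalent for real and complex vectors, treated projections as well, and introduced (3). Botelho-Andrade, Casazza, Ghoreishi, Jose and Tremain \cite{BCGJT} showed that for real vectors (1) already follows if $x\sim y$ implies $x_j=\theta y_j$ on the common support. They also showed that (3) requires at least $2m-2$ vectors in $\RR_m$, and proposed families of this size for $m=2,3,4$. Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby \cite[Problem 9.2]{ACR} asked for such families for every $m\ge5$. Casazza and Akrami \cite{CA} classified (3) for real vectors. Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol \cite{AAK} showed, over both fields, that a family of vectors satisfies (1) if all its invertible images satisfy (3).

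All of these implications start from phases which are known exactly. We ask how much less will do, and give the following answers.
\begin{enumerate}
\item[(a)] In the theorem of \cite{BCNT}, the hypothesis $\kappa=1$ can be replaced by $\kappa>1/3$, but not by $\kappa\ge1/3$ (Theorem \ref{main} and Proposition \ref{sharp}). The implication holds for all quadratic measurements on any subspace of $L_2(\mu)$, and also in the presence of noise (Theorem \ref{stable}).
\item[(b)] Vectors or projections doing weak phase retrieval reconstruct every signal outside a set of real dimension at most $\lfloor m/2\rfloor+1$ in $\RR_m$, and at most twice this in $\CC_m$. Both bounds are attained (Theorem \ref{half}).
\item[(c)] For $m\ge4$, no $2m-2$ vectors do weak phase retrieval in $\RR_m$ (Theorem \ref{count}). So the families sought in \cite{ACR} do not exist, and the example for $m=4$ in \cite{BCGJT} is incorrect.
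\end{enumerate}
We do not determine the minimal number of complex vectors, or of projections, needed for weak phase retrieval.

Throughout, $\HH_m$ stands for either the real space $\RR_m$ or the complex space $\CC_m$ of dimension $m$, with standard basis $\{e_j\}$. We write $\TT$ for the scalars of modulus one, $[n]$ for $\{1,\ldots,n\}$, and $xy^*$ for the operator $z\mapsto\ip{z}{y}x$. Products such as $x\overline y$ and $u^2$ are taken coordinatewise.

\section{Approximate Phase Retrieval versus Phaseless Reconstruction}

In this section and the next, $X$ is any linear subspace of a real or complex space $L_2(\mu)$, and the sum in \eqref{kappa} is read as an integral.

\begin{definition}
A {\bf quadratic measurement} on $X$ is a map $\cA(x)=(B_i(x,x))_{i\in\Lambda}$, where the $B_i$ are Hermitian forms on $X$ (symmetric forms in the real case). We write $x\sim y$ if $\cA(x)=\cA(y)$, and define phaseless reconstruction as in Definition \ref{def}.
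\end{definition}

Vectors and projections correspond to $B_i(x,x)=|\ip{x}{\phi_i}|^2$ and $B_i(x,x)=\|P_ix\|^2$. We use the standard lifting to operators (see \cite{BCMN}) and put
\[H(x,y)=xx^*-yy^*.\]

\begin{observation}\label{lift}
We have $H(x,y)=0$ if and only if $x\in\TT y$. Also, $\cA(x)-\cA(y)$ depends only on $H(x,y)$, because on a finite dimensional subspace $B_i(z,z)$ is a linear function of $zz^*$.
\end{observation}

So we may exchange a pair for any other pair with the same $H$. Exchanges of this kind are used in \cite{AAFG,FOPT,NPSY} to reduce questions of stability to orthogonal pairs. We will choose a different pair, namely one which minimizes the overlap $\int|xy|$. First we list the candidates. For a scalar $|\zeta|<1$ put
\[x^{(\zeta)}=\frac{x+\zeta y}{\sqrt{1-|\zeta|^2}},\qquad y^{(\zeta)}=\frac{y+\overline\zeta x}{\sqrt{1-|\zeta|^2}}.\]
For the pair under discussion we always write
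\[g=x\overline y,\qquad \rho=|x|^2+|y|^2,\qquad S=\|x\|^2+\|y\|^2.\]

\begin{lemma}\label{orbit}
We have $H(x^{(\zeta)},y^{(\zeta)})=H(x,y)$ and
\begin{equation}\label{product}
(1-|\zeta|^2)\,x^{(\zeta)}\overline{y^{(\zeta)}}=g+\zeta\rho+\zeta^2\overline g.
\end{equation}
If $x,y$ are linearly independent and $H(x',y')=H(x,y)$, then $x'\in\TT x^{(\zeta)}$ and $y'\in\TT y^{(\zeta)}$ for some $|\zeta|<1$.
\end{lemma}

\begin{proof}
The two identities follow by expanding. If $x,y$ are independent, the range of $H(x,y)$ is the plane $\spn\{x,y\}$, so $x',y'$ span this plane too. Write $x'=ax+by$ and $y'=cx+dy$. Comparing coefficients gives
\[|a|^2=1+|c|^2,\qquad |d|^2=1+|b|^2,\qquad a\overline b=c\overline d.\]
Taking moduli in the last equation gives $|b|=|c|$, and so $|a|=|d|$. For $\zeta=b/a$ we get $c/d=\overline\zeta$ and $|a|^2(1-|\zeta|^2)=1$, as required.
\end{proof}

The next proposition produces the constant $1/3$. The inequality $\sigma\le q$ in its proof is an analogue of the classical optimality condition for a weighted geometric median.

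\begin{proposition}\label{third}
If $H(x,y)\ne0$, there are $x',y'\in\spn\{x,y\}$ with
\[H(x',y')=H(x,y)\quad\mbox{and}\quad\kappa(x',y')\le1/3.\]
\end{proposition}

\begin{proof}
If $x,y$ are dependent, then $H(x,y)$ equals $H(z,0)$ or $H(0,z)$ for some $z\neq0$ in their span, and these pairs have correlation $0$. So assume they are independent, and let
\[F(\zeta)=\int|x^{(\zeta)}y^{(\zeta)}|=\frac1{1-|\zeta|^2}\int|x+\zeta y|\,|y+\overline\zeta x|.\]
The last integral is continuous for $|\zeta|\le1$, and for $|\zeta|=1$ it equals $\|x+\zeta y\|^2>0$. Hence $F(\zeta)\to\infty$ as $|\zeta|\to1$, and $F$ attains its minimum. By Lemma \ref{orbit}, we may assume that $(x,y)$ itself minimizes $\int|xy|$ among all pairs with the same $H$. Put
\[\sigma=\int\rho\,\ph(g),\qquad q=\int_{\{g=0\}}\rho.\]
Multiplying $x$ by an element of $\TT$, we may assume $\sigma\ge0$. Then
\begin{equation}\label{sq}
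\kappa(x,y)=\sigma/S\quad\mbox{and}\quad\sigma+q\le S.
\end{equation}

Let $t\downarrow0$. By \eqref{product}, $F(-t)=\int|g-t\rho|+O(t^2)$. The quotients $(|g-t\rho|-|g|)/t$ are bounded in modulus by $\rho$. They tend to $-\rho\Re\ph(g)$ where $g\ne0$, and equal $\rho$ where $g=0$. Minimality and dominated convergence give
\[0\le\lim_{t\downarrow0}\frac{F(-t)-F(0)}t=q-\sigma.\]
Next, $|x^{(-t)}|^2+|y^{(-t)}|^2\to\rho$ in $L_1(\mu)$. By \eqref{product}, the phase of $x^{(-t)}\overline{y^{(-t)}}$ tends to $\ph(g)$ where $g\neq0$, and equals $-1$ where $g=0<\rho$. Therefore
\[\ell:=\lim_{t\downarrow0}\kappa(x^{(-t)},y^{(-t)})=\frac{|\sigma-q|}S=\frac{q-\sigma}S.\]
Now \eqref{sq} gives $2\kappa(x,y)+\ell\le1$. So either $\kappa(x,y)\le1/3$, or $\ell<1/3$ and the pair $(x^{(-t)},y^{(-t)})$ works for small $t>0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\cA$ be a quadratic measurement on $X$. The following are equivalent:
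\begin{enumerate}
\item $\cA$ does phaseless reconstruction.
\item $\kappa(x,y)>1/3$ whenever $x\sim y$ are not both zero.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: If $0\neq x\in\TT y$, then $\kappa(x,y)=1$.

$(2)\Rightarrow(1)$: Suppose $x\sim y$ and $x\notin\TT y$. The vectors $x',y'$ of Proposition \ref{third} lie in $X$ and are not both zero. By Observation \ref{lift} we have $x'\sim y'$, contradicting (2).
\end{proof}

In particular, some phases may be inaccurate and others entirely wrong.

\begin{corollary}
Let $0<w\le1$ and $0\le\gamma<\pi/2$ satisfy $w(1+\cos\gamma)>4/3$. Suppose that whenever $x\sim y$, there are $\theta\in\TT$ and a set $G$ with $\int_G\rho\ge wS$, on which $x$ and $\theta y$ are non-zero and have arguments differing by at most $\gamma$. Then $\cA$ does phaseless reconstruction.
\end{corollary}

\begin{proof}
The real part of $\overline\theta\int\rho\,\ph(g)$ is at least $(w\cos\gamma-(1-w))S$, which exceeds $S/3$ when $S>0$.
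\end{proof}

For example, it suffices to recover the phases exactly on $67\%$ of the energy, or to within $60^\circ$ on $90\%$ of it.

For our examples, call the {\bf kernel} of a family on $\HH_m$ the space of Hermitian matrices $H$ with $\ip{H\phi}{\phi}=0$ for each of its vectors $\phi$ and $\tr(HP)=0$ for each of its projections $P$. Then $x\sim y$ exactly when $H(x,y)$ is in the kernel.

\begin{observation}\label{pad}
Take a family on $\HH_m$ with kernel $N$ whose vectors span $\HH_m$, and regard it as a family on $\HH_{m+1}$. Add the vector $e_{m+1}$ and, for each of its vectors $\phi$, add $\phi+e_{m+1}$ and in the complex case $\phi+ie_{m+1}$. The added conditions say that $He_{m+1}=0$, so the new kernel is $\{H\oplus0:H\in N\}$.
\end{observation}

\begin{proposition}\label{sharp}
For every $m\ge2$, both $\RR_m$ and $\CC_m$ contain a finite family of vectors which fails phaseless reconstruction, although $\kappa(x,y)\ge1/3$ whenever $x\sim y$ are not both zero.
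\end{proposition}

\begin{proof}
By Observation \ref{pad} we may assume $m=2$, since a pair with $H(x,y)\neq0$ lies in the range of $H(x,y)$. Take the vectors $(0,1)$, $(1,-1)$ and, in the complex case, $(1,-1+i)$. The kernel is given by $H_{22}=0$, $H_{11}=2\Re H_{12}$ and $\Im H_{12}=0$. So it consists of the real multiples of $H(x,y)$, where $x=(2,1)$ and $y=(0,1)$. In particular, phaseless reconstruction fails.

The correlation is unchanged if we swap two vectors, or multiply them by non-zero scalars of equal modulus. By Lemma \ref{orbit}, it remains to check the pairs $(x^{(\zeta)},y^{(\zeta)})$. For $\zeta=0$ the correlation is $1/3$. For $\zeta=r\omega$ with $0<r<1$ and $\omega\in\TT$, it is
\[\frac{|2(1+r^2)+\overline\omega(1+\zeta)^2|}{2(1+r^2)+|1+\zeta|^2}.\]
Taking real parts, the numerator is at least $(1+r^2)(2+\Re\omega)+2r\ge(1+r)^2$. The denominator is at most $3(1+r)^2$.
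\end{proof}

\section{Noisy Case}

Fix any norm $\|\cdot\|_Y$ on the real linear span of $\cA(X)$. As in \cite{NPSY}, we measure the error of reconstruction by
\[d(x,y)=\min_{\theta\in\TT}\|x-\theta y\|\cdot\max_{\theta\in\TT}\|x-\theta y\|=\sqrt{S^2-4|\ip xy|^2}.\]
For $H=H(x,y)$ we have $d(x,y)^2=2\tr(H^2)-(\tr H)^2$. Since $H$ has at most one positive and one negative eigenvalue, $d(x,y)$ is the trace norm of $H$.

The next theorem says that the noise level at which the phase correlation falls to $1/3$ agrees with the stability constant of reconstruction, up to the factor $\sqrt5/3\approx0.745$.

\begin{theorem}\label{stable}
Let $\cA$ be a quadratic measurement on $X$ and let $\delta>0$.
\begin{enumerate}
\item If $\kappa(x,y)>1/3$ whenever $\|\cA(x)-\cA(y)\|_Y<\delta(\|x\|^2+\|y\|^2)$, then
\begin{equation}\label{lip}
\delta\,d(x,y)\le\|\cA(x)-\cA(y)\|_Y,\mbox{ for all }x,y\in X.
\end{equation}
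\item If \eqref{lip} holds, then $\kappa(x,y)>1/3$ whenever
\[\|\cA(x)-\cA(y)\|_Y<\tfrac{\sqrt5}3\,\delta(\|x\|^2+\|y\|^2).\]
In general the factor $\sqrt5/3$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume $H(x,y)\neq0$. With $x',y'$ from Proposition \ref{third},
\begin{align*}
\|\cA(x)-\cA(y)\|_Y&=\|\cA(x')-\cA(y')\|_Y\ge\delta(\|x'\|^2+\|y'\|^2)\\
&\ge\delta\,d(x',y')=\delta\,d(x,y).
\end{align*}

(2) Let $\tau=2|\ip xy|/S$. The hypotheses give $\sqrt{1-\tau^2}<\sqrt5/3$, so $\tau>2/3$. Since $\rho=2|g|+(|x|-|y|)^2$,
\[\int\rho\,\ph(g)=2\ip xy+\int(|x|-|y|)^2\ph(g).\]
The last integral has modulus at most $S-2\int|g|\le(1-\tau)S$. Hence $\kappa(x,y)\ge2\tau-1>1/3$.

Finally, take $\cA(x)=xx^*$ on $\HH_2$ with the trace norm, so that \eqref{lip} is an equality for $\delta=1$. For $x=(1,1)$ and $y=(1,-\epsilon)$ with $0<\epsilon<1$, we have $\kappa(x,y)=(1-\epsilon^2)/(3+\epsilon^2)<1/3$, while $d(x,y)/S\to\sqrt5/3$ as $\epsilon\to0$.
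\end{proof}

\section{Weak Phase Retrieval}

We return to a finite family of vectors or projections on $\HH_m$, $m\geq2$, with quadratic measurement $\cA$. A coordinate where just one of $x,y$ vanishes counts against the correlation \eqref{kappa}. Weak phase retrieval ignores such coordinates, and it does not imply phaseless reconstruction. We now find how badly reconstruction can fail.

\begin{definition}
A pair $x,y$ has a {\bf reversal} if there are $j,k$ such that $x_j\overline{y_j}$ and $x_k\overline{y_k}$ are non-zero and have exactly opposite phases.
\end{definition}

For real vectors, the following classification is essentially contained in \cite{BCGJT,ACR,CA}. The device of creating a zero coordinate in Case 1 goes back to \cite{BCNT}.

\begin{theorem}\label{class}
The following are equivalent:
\begin{enumerate}
\item The family does weak phase retrieval.
\item No pair $x\sim y$ has a reversal.
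\item If $x\sim y$ and $x\notin\TT y$, then $H(x,y)=H(p,r)$ for some non-zero, disjointly supported vectors $p,r$.
\end{enumerate}
In this case $\cA(z)\ne0$ for all $z\ne0$.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$: Suppose first that $\cA(z)=0$ and $z_j\neq0$. Then $w+z\sim w-z$ for every $w$. Pick $k\neq j$, and let $w=2z_ke_k$ if $z_k\ne0$ and $w=e_k$ otherwise. This pair has a reversal at $j,k$, a contradiction. So the last assertion of the theorem holds.

Now let $x\sim y$ and $x\notin\TT y$. We may replace this pair by any pair with the same $H$.

\medskip
\noindent{\bf Case 1}: $|x_j|\ne|y_j|$ for some $j$.
\medskip

Take $\zeta=-x_j/y_j$ if $|x_j|<|y_j|$, and $\overline\zeta=-y_j/x_j$ otherwise. Passing to $(x^{(\zeta)},y^{(\zeta)})$, which preserves $|x_j|^2-|y_j|^2$, we may assume $g_j=0<\rho_j$. Suppose some $g_k\neq0$. Multiplying $x$ by an element of $\TT$, we make $g_k>0$. By \eqref{product}, the pair $(x^{(-t)},y^{(-t)})$ then has a reversal at $j,k$ for small $t>0$. Hence $g=0$, and $x,y$ are disjointly supported. Neither is zero, since $z\sim0$ only for $z=0$.

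\medskip
\noindent{\bf Case 2}: $|x_j|=|y_j|$ for all $j$.
\medskip

Since $x\notin\TT y$, there are non-zero $g_j,g_k$ with different phases. In the real case this is a reversal. In the complex case we may assume that these phases are $e^{i\gamma}$ and $e^{-i\gamma}$, with $0<\gamma\le\pi/2$. Choose $0\le t<1$ with $2t=(1+t^2)\cos\gamma$. As $\rho=2|g|$, equation \eqref{product} shows that coordinates $j$ and $k$ of $x^{(-t)}\overline{y^{(-t)}}$ are $i|g_j|\sin\gamma$ and $-i|g_k|\sin\gamma$. This is a reversal, so Case 2 does not occur.

\medskip
$(3)\Rightarrow(1)$: Let $x\sim y$ with $x\notin\TT y$. By Lemma \ref{orbit} applied to $(p,r)$, the vector $x\overline y$ is a scalar multiple of $|p|^2+|r|^2$.
\end{proof}

Let $\nu=1$ in the real case and $\nu=2$ in the complex case. The signals which cannot be reconstructed form the semialgebraic set
\[E=\{x\in\HH_m:x\sim y\mbox{ for some }y\notin\TT x\}.\]
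We use two standard facts about the real dimension of semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. A semialgebraic map does not increase dimension. If all its fibers have dimension at most $f$, the dimension of its domain exceeds that of its image by at most $f$.

\begin{theorem}\label{half}
If the family does weak phase retrieval, then
\[\dim E\le\nu(\lfloor m/2\rfloor+1).\]
In particular, for $m\ge3$ it reconstructs almost every signal. For every $m\ge2$, equality is attained by vectors in $\CC_m$ and by projections in $\RR_m$.
\end{theorem}

\begin{proof}
We first show that each equivalence class of $\sim$ is a finite union of orbits $\TT y$. It suffices to fix $x\ne0$ and count the orbits of vectors $y\sim x$, $y\notin\TT x$, with the same support as $x$. By Theorem \ref{class} and Lemma \ref{orbit}, $x\in\TT p^{(\zeta)}$ and $y\in\TT r^{(\zeta)}$, where $p\sim r$ are non-zero and disjointly supported. Here $\lambda=|\zeta|>0$, because $x$ and $y$ have the same support. Let $U=\supp p$, and let $x_U$ be the part of $x$ supported on $U$. Then
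\[y\in\TT(\lambda x_U+\lambda^{-1}x_{U^c})\quad\mbox{and}\quad\cA(x_{U^c})=\lambda^2\cA(x_U)\ne0.\]
So $U$ determines $\lambda$, and hence $\TT y$. There are finitely many sets $U$, which proves the claim.

Let $k=\lfloor m/2\rfloor$ and $Z=\{(p,r):p\sim r,\ |\supp p|\le k\}$. The map $(p,r)\mapsto p$ on $Z$ has image of dimension $\nu k$ and, by the claim, fibers of dimension at most $\nu-1$. So $\dim Z\le\nu k+\nu-1$. Of two disjoint supports, one has at most $k$ elements. Hence each $x\in E$ is a linear combination of a pair in $Z$. Since $Z$ is invariant under multiplying $p$ and $r$ by scalars of equal modulus,
\[E\subset\{p\cos t+r\sin t:(p,r)\in Z,\ t\in\RR\}.\]
This set is a polynomial image of the product of $Z$ with a circle, so $\dim E\le\nu(k+1)$.

For equality we may assume $m=2k$, by Observation \ref{pad}. Choose finitely many $\psi\in\HH_k$ such that the $\psi\psi^*$ span the Hermitian matrices. Take the vectors $(\psi,\omega\psi)$, with $\omega\in\{1,-1,i\}$ in the complex case and $\omega=\pm1$ in the real case. For $H=\left(\begin{smallmatrix}A&C\\C^*&B\end{smallmatrix}\right)$ they impose the conditions
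\[\psi^*(A+B)\psi+2\Re(\omega\,\psi^*C\psi)=0.\]
These give $A+B=0$, and in the complex case also $C=0$. In the real case we view the vectors as rank one projections, and add the projections $\frac12\left(\begin{smallmatrix}I&Q\\Q^*&I\end{smallmatrix}\right)$ for all signed permutation matrices $Q$. These $Q$ span the $k\times k$ matrices, so again $C=0$.

In both cases the kernel is $\{A\oplus(-A):A=A^*\}$. Its non-zero elements of rank at most two are the matrices $\pm H((z,0),(0,z))$ with $z\ne0$. By Theorem \ref{class}, the family does weak phase retrieval. But $(az,bz)\sim(\overline bz,\overline az)$, so $E$ contains every $(az,bz)$ with $z\ne0$ and $|a|\ne|b|$. This is a non-empty open subset of the $k\times2$ matrices of rank one, and has dimension $\nu(k+1)$.
\end{proof}

\section{Weak Phase Retrieval by Real Vectors}

We finish by showing that, from dimension four on, weak phase retrieval needs as many real vectors as phaseless reconstruction. Until Theorem \ref{count}, we assume that $\{\phi_i\}_{i=1}^{2m-2}$ does weak phase retrieval in $\RR_m$. For $I\subset[2m-2]$, let $I^\perp$ be the orthogonal complement of $\{\phi_i\}_{i\in I}$. We write $I+c$ for $I\cup\{c\}$ and $I-a$ for $I\setminus\{a\}$.

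Our starting point is known from \cite{BCGJT,ACR}. We include the short proof.

\begin{lemma}\label{normals}
Any $m$ of the vectors are linearly independent. If $u_I$ denotes a unit vector spanning $I^\perp$ for $|I|=m-1$, then $u_I^2=u_{I^c}^2$.
\end{lemma}

\begin{proof}
Let $K\subset[2m-2]$, and let $u\in K^\perp$ and $v\in(K^c)^\perp$ be unit vectors. Then $u+v\sim u-v$, so the non-zero coordinates of $u^2-v^2$ have one sign. They add up to zero, so $u^2=v^2$. If $|K|=m$ and $K^\perp\neq\{0\}$, fix $u$. Since $\dim(K^c)^\perp\ge2$, there are infinitely many choices of $v$, which is impossible.
\end{proof}

Thus $\ip{u_I}{\phi_i}=0$ exactly when $i\in I$. This gives the first part of the next observation.

\begin{observation}\label{pencil}
Let $|J|=m-2$ and $K=J^c$.
\begin{enumerate}
\item The $m$ vectors $u_{J+i}$, $i\in K$, are pairwise non-parallel and lie in the plane $J^\perp$. The vectors $u_{K-i}$, $i\in K$, form a basis of $\RR_m$.
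\item Each coordinate vanishes on at most one of the $u_{J+i}$. For if it vanished on two, it would vanish on all of them, and by Lemma \ref{normals} on the whole basis $\{u_{K-i}\}$.
\end{enumerate}
\end{observation}

So on average $u_I$ has at most one zero coordinate. The key step is a bound in the opposite direction.

\begin{lemma}\label{four}
Every $u_I$ has at most four non-zero coordinates.
\end{lemma}

\begin{proof}
Suppose $u=u_I$ has at least five, so that $m\ge5$, and let $v=u_{I^c}$. Relabel so that $1,2,3\in I^c$, and rescale so that $\ip u{\phi_c}=1$ for all $c\in I^c$. Below, $a$ ranges over $I$ and $c$ over $I^c$.

Let $f_a$ be the multiple of $u_{I-a+1}$ with $\ip{f_a}{\phi_2}=1$, and let $\alpha_{ac}=\ip{f_a}{\phi_c}$. Then $\alpha_{a1}=0$, $\alpha_{a2}=1$, and $f_a-\alpha_{ac}u$ is a non-zero multiple of $u_{I-a+c}$. By Observation \ref{pencil}, the $\alpha_{ac}$ are distinct for fixed $a$, and $u$ together with the $f_a$ is a basis of $\RR_m$.

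Write $[w]$ for the class of a vector $w$ in the quotient $\RR_m/\RR u^2$, and put
\[T_a=[uf_a],\qquad D_{ac}=[(f_a-\alpha_{ac}u)^2]=[f_a^2]-2\alpha_{ac}T_a.\]
In particular,
\begin{equation}\label{row}
2T_a=D_{a1}-D_{a2},\qquad D_{ac}=(1-\alpha_{ac})D_{a1}+\alpha_{ac}D_{a2}.
\end{equation}
The $T_a$ span $T=\{[uw]:w\in\RR_m\}$, which has dimension $|\supp u|-1\ge4$. We will show that $\dim T\le3$.

\medskip
\noindent{\bf Step 1}: The spaces $L_c=\spn\{D_{ac}:a\in I\}$.
\medskip

Fix $c$, and let $h$ be any vector in the plane $(I^c-c)^\perp$ which is not a multiple of $v$. By Observation \ref{pencil}, there are distinct numbers $\beta_a$ such that $u_{I^c-c+a}$ is a non-zero multiple of $h-\beta_av$. The set $I^c-c+a$ is the complement of $I-a+c$, and $v^2=u^2$. So by Lemma \ref{normals},
\begin{equation}\label{column}
D_{ac}\mbox{ is a non-zero multiple of }[h^2]-2\beta_a[hv].
\end{equation}
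Thus $L_c=\spn\{[h^2],[hv]\}$ has dimension at most two. For $c\ne c'$, the difference $D_{ac}-D_{ac'}$ is a non-zero multiple of $T_a$, so $T\subset L_c+L_{c'}$. Comparing dimensions,
\[\dim L_c=2\quad\mbox{and}\quad T=L_c\oplus L_{c'},\mbox{ for all }c\ne c'.\]
By \eqref{column}, for fixed $c$ the $D_{ac}$ are non-zero and pairwise non-parallel.

\medskip
\noindent{\bf Step 2}: A relation among the $\alpha_{ac}$.
\medskip

Let $c\ne1,2$. The plane $L_c\subset L_1\oplus L_2$ meets both summands trivially, so it is the graph of an isomorphism $M_c:L_2\to L_1$. By \eqref{row},
\[M_cD_{a2}=\frac{1-\alpha_{ac}}{\alpha_{ac}}D_{a1}.\]
Put $t_a=(1-\alpha_{a3})/\alpha_{a3}\neq0$. Then \eqref{row} also gives
\begin{equation}\label{tangent}
2t_aT_a=M_3D_{a2}-t_aD_{a2}.
\end{equation}
The $t_a$ are not all equal, since otherwise $T$ would be a linear image of $L_2$.

Each $D_{a2}$ is an eigenvector of $M_c^{-1}M_3$, with eigenvalue $t_a\alpha_{ac}/(1-\alpha_{ac})$. An operator on a plane with three pairwise non-parallel eigenvectors is a scalar. Hence there are numbers $k_c$ with
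\begin{equation}\label{cauchy}
t_a\alpha_{ac}=k_c(1-\alpha_{ac}),\mbox{ for all }a\mbox{ and all }c\neq1,2.
\end{equation}

\medskip
\noindent{\bf Step 3}: A choice of $h$ for which $\beta_a=t_a$.
\medskip

Since $v\perp\phi_1$, we can write $v=\sum_a\gamma_af_a$. Each $\gamma_a\ne0$, because $\gamma_a\ip{f_a}{\phi_a}=\ip v{\phi_a}\ne0$. Also $\sum_a\gamma_a\alpha_{ac}=\ip v{\phi_c}=0$ for all $c$, and $c=2$ gives $\sum_a\gamma_a=0$. Let
\[h=\sum_at_a\gamma_af_a.\]
This is not a multiple of $v$, as the $t_a$ are not all equal. It is orthogonal to $\phi_1$, and for $c\ne1,2$ equation \eqref{cauchy} gives
\[\ip h{\phi_c}=k_c\sum_a\gamma_a(1-\alpha_{ac})=0.\]
So $h\in(I^c-2)^\perp$. The coefficient of $f_a$ in $h-t_av$ is zero, so $h-t_av\perp\phi_a$. Therefore \eqref{column} holds for $c=2$ with $\beta_a=t_a$. That is, $D_{a2}$ is a multiple of $z_0+t_az_1$, where $z_0=[h^2]$ and $z_1=-2[hv]$ lie in $L_2$. By \eqref{tangent}, $T_a$ is a multiple of
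\[M_3z_0+t_a(M_3z_1-z_0)-t_a^2z_1.\]
Hence all the $T_a$ lie in the span of three fixed vectors, contradicting $\dim T\ge4$.
\end{proof}

\begin{proposition}\label{five}
We cannot have $m\ge5$.
\end{proposition}

\begin{proof}
Let $|J|=m-2$. The $m$ vectors $u_{J+i}$ have at most $m$ zero coordinates in total by Observation \ref{pencil}, and at least $m(m-4)$ by Lemma \ref{four}. So $m\le5$. If $m=5$, equality holds, and for every $J$ the first coordinate vanishes on exactly one $u_{J+i}$.

Assume $m=5$. For distinct $a,b,c\in\{1,\ldots,7\}$, the vectors $e_1,\phi_8,\phi_a,\phi_b,\phi_c$ are dependent exactly when the first coordinate of $u_{\{a,b,c,8\}}$ is zero. Given $a,b$, this happens for exactly one of the five choices of $c$. So $\RR_5/\spn\{e_1,\phi_8\}$ has dimension three, and $\phi_1,\ldots,\phi_7$ define seven distinct points of its projective plane, such that the line through any two of them contains exactly three. This contradicts the Sylvester--Gallai theorem (see \cite{BM}): for any finite non-collinear set in the real projective plane, some line contains exactly two of its points.
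\end{proof}

Lemma \ref{four} says nothing in dimension four, where a different argument is needed.

\begin{proposition}\label{dimfour}
We cannot have $m=4$.
\end{proposition}

\begin{proof}
Assume $m=4$. There are ten splittings $\pi=\{I,I^c\}$ of the six indices into two triples. We say that $\pi$ {\bf keeps} a pair $J$ if $J\subset I$ or $J\subset I^c$. Each splitting keeps six of the fifteen pairs. A pair $J$, with complement $K$, is kept by exactly the four splittings $\{J+i,K-i\}$, $i\in K$.

\medskip
\noindent{\bf Step 1}: Among any five splittings, three keep a common pair.
\medskip

Otherwise, as $5\cdot6=2\cdot15$, each pair is kept by exactly two of the five and is separated by the other three. The three pairs in $\{1,2,3\}$ are then separated nine times in total. But each splitting separates an even number of them.

\medskip
\noindent{\bf Step 2}: Any five of the matrices $H_\pi=u_Iu_{I^c}^*+u_{I^c}u_I^*$ span the kernel $N$ of the family.
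\medskip

Each $H_\pi$ lies in $N$, as every $\phi_i$ is orthogonal to $u_I$ or to $u_{I^c}$. Given an index $i$, write the other five indices as a union of two triples $I,I'$. The quadratic form $\ip{u_I}{\cdot}\ip{u_{I'}}{\cdot}$ vanishes at every vector of the family except $\phi_i$. So the six equations defining $N$ are independent, and $\dim N=10-6=4$.

Take five splittings. By Step 1, three of them keep a pair $J=\{a,b\}$. These are $\pi_i=\{J+i,K-i\}$ with $i\in K-l$, for some $l\in K=J^c$. We have
\[H_{\pi_i}\phi_l=\ip{u_{J+i}}{\phi_l}u_{K-i},\]
and these three vectors are independent. So the three matrices are independent. Moreover, $\ip{H_\pi\phi_a}{\phi_b}=0$ exactly when $\pi$ keeps $J$. One of our five splittings does not keep $J$, and it supplies a fourth independent matrix.

\medskip
\noindent{\bf Step 3}: The signs.
\medskip

By Lemma \ref{normals}, for each $\pi$ we can write $u_{I^c}=su_I$ with $s=s^\pi\in\{1,-1\}^4$. The vector $s$ is not constant, since $u_{I^c}\ne\pm u_I$. The entries of $H_\pi$ are
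\begin{equation}\label{entry}
(H_\pi)_{jk}=(s_j+s_k)(u_I)_j(u_I)_k.
\end{equation}
Call two coordinates $j,k$, possibly equal, {\bf linked} if this entry is non-zero for some $\pi$. By Step 2, it is then non-zero for at least six of the ten splittings. If $l$ is linked to both $j$ and $k$, then both entries are non-zero for some common $\pi$, and \eqref{entry} shows that $j$ is linked to $k$.

As $s$ is not constant, each $H_\pi$ has at most three non-zero entries above the diagonal. Since $10\cdot3<6\cdot6$, there are coordinates $j\ne k$ which are not linked. Fix them.

Any two splittings keep a common pair. So by Observation \ref{pencil}, each coordinate of $u_I$ vanishes for at most one splitting, and for at least six splittings $u_I$ has no zero coordinate. For such a splitting, \eqref{entry} shows that unlinked coordinates have opposite signs in $s$. Thus $s_l=-s_j$ if $l$ is not linked to $j$. If $l$ is linked to $j$, it is not linked to $k$, and $s_l=-s_k=s_j$. So up to sign, $s$ is the same for all of these splittings.

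By Step 1, three of them keep a common pair $J$. Multiplication by $s$ therefore sends three vectors $u_{J+i}$, which lie in a plane, to three independent vectors $\pm u_{K-i}$. This is impossible.
\end{proof}

\begin{theorem}\label{count}
The least number of vectors doing weak phase retrieval in $\RR_m$ is $2m-2$ for $m=2,3$, and is $2m-1$ for every $m\ge4$.
\end{theorem}

\begin{proof}
A family of fewer than $2m-2$ vectors doing weak phase retrieval could be completed with zero vectors, contradicting Lemma \ref{normals}. For $m=2,3$ we use the examples $(1,\pm1)$ and $(1,\pm1,\pm1)$ from \cite{BCGJT}. Their measurements determine $x_jx_k$ for all $j\neq k$, which rules out a reversal. For $m\ge4$, Propositions \ref{five} and \ref{dimfour} exclude $2m-2$ vectors, while $2m-1$ generic vectors do phaseless reconstruction \cite{BCE}.
\end{proof}

The failure of the family proposed for $\RR_4$ in \cite[Section 5]{BCGJT} can also be checked directly. Its vectors are the columns of
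\[\begin{bmatrix}
1&-1&1&1&1&1\\
1&1&-1&1&-1&-1\\
1&1&1&-1&1&-1\\
-1&1&1&-1&-1&1
\end{bmatrix}.\]
Both $x=(3,1,0,2)$ and $y=(1,-1,0,2)$ give the moduli $2,0,4,2,0,4$, and this pair has a reversal in its first two coordinates.

\end{document}
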